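# Separating Excitation from Heterogeneity in Short Self and Mutually Exciting Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Hawkes networks of binary series with a known, continuous, strictly increasing link. The data are many short trajectories, each with its own unobserved background intensities, whose distribution is arbitrary. We determine the links for which the excitation weights can still be recovered.

Call a link *algebraic* if it satisfies a polynomial equation jointly with $x$, or with $e^{cx}$ for a real $c$. For such a link, all weights of every network are identified from trajectories of a fixed finite length. For acyclic networks with memory depth one, this length does not depend on the number of nodes. If the link is also smooth, with positive bounded derivative, linear programs estimate the weights at rate $n^{-1/2}$ from $n$ trajectories.

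Conversely, suppose that the link has an unbounded domain and is not algebraic, and that the background intensities have full support. Then almost every acyclic self-exciting network with memory depth one is unidentified at every finite length. Thus the sigmoid, Laplace and even-degree Student links permit identification, while the probit, complementary log-log and Cauchy links do not.

**Keywords:** Causal structural learning; Directed acyclic graph; Unobserved heterogeneity; Generalized linear model; Algebraic addition theorem.

## 1 Introduction

Wei, Xie, Josef and Kamaleswaran [1] model clinical events by a discrete-time Hawkes network. The probability of an event is a monotone function, the link, of a background intensity plus a weighted sum of recent events. Their target is a directed acyclic graph (DAG) with lagged self-excitation, and their error bound covers general monotone links. The causal reading of the weights assumes no unobserved confounding. In particular, recorded static variables must determine each patient's background intensities.

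Self-excitation is especially exposed when this assumption fails. A frail patient has many events, and a pooled fit takes them as evidence that one event causes the next. This is Heckman's problem of true versus spurious state dependence [2]. With long trajectories, each patient's background could be estimated. With short ones it must be eliminated, and the known ways of doing so use identities specific to the link.

In this work, we determine which links allow the elimination.

- For every algebraic link, all weights are identified at a finite horizon, with no restriction on the heterogeneity. For a DAG with memory depth one, the horizon depends only on the link (Theorem 1(a)).
- On an unbounded domain, no other link has this property (Theorem 1(b)).
- For smooth algebraic links, the weights can be estimated at the parametric rate (Theorem 2).

With one node, this classifies the error distributions for which state dependence is identified in the first-order binary choice model with fixed effects and no covariates. We know of no earlier necessary and sufficient condition, even in that case.

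The reason for the answer is geometric. A weight $\alpha$ confines two transition probabilities of each patient to the plane curve $x\mapsto(g(x),g(x+\alpha))$, where $g$ is the link. Short trajectories reveal only polynomial moments of these probabilities, so identification requires the curve to be algebraic. If this holds for all $\alpha$, then $g$ has an algebraic addition theorem, and Weierstrass classified such functions.

### 1.1 Motivating application

The sepsis cohorts of [1] each contain between about 400 and 1200 patients, with median trajectory lengths of 17 or 25 hours. More patients can be enrolled, but a stay cannot be lengthened. We therefore fix the horizon and let the number of patients grow. The linear, exponential and sigmoid links fitted in [1] are all algebraic.

### 1.2 Literature

#### 1.2.1 Hawkes networks with unobserved causes

Jin and Huang [3] identify latent subprocesses through rank conditions. Mossel and Sridhar [4] detect excitation under non-stationary baselines. Both use long observation periods.

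#### 1.2.2 Binary panels with fixed effects

For the sigmoid link, eliminating the background goes back to Cox [5] and Chamberlain [6]. It has been extended to covariates and to vector models [7, 8, 9]. Differencing handles the linear link [10] and the exponential link [11]. For the probit link, Honoré and Tamer [12] computed small but nontrivial identified sets in short panels by linear programming. Recent work also treats dynamic network formation [13, 14].

The closest results concern static models with covariates. Chamberlain [15] showed that with two periods and bounded covariates only the sigmoid link gives identification. Davezies, D'Haultfœuille and Mugnier [16] showed that with more periods a family of generalized logistic links also yields moment restrictions. Our result concerns the dynamic model and covers all finite horizons at once.

#### 1.2.3 Borrowed ideas

Proposition 1 adapts the path comparisons of [5, 6, 7]. The convexity argument in Lemma 3 follows [15]; see also [17]. Treating panel data as a moment problem appears in [18, 19]. Ritt [20] studied the regularity of continuous functions with an addition theorem, and we prove directly the regularity that we need.

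### 1.3 Notations

We write $[d]=\{1,\dots,d\}$ and $e_i$ for a standard basis vector. The real zero set of a polynomial $Q(p,q)$ is $Z(Q)$. The moments of degree at most $D$ of a plane measure $m$ are the numbers $\int p^aq^c\,dm$ with $a+c\le D$. All measures are finite and non-negative.

## 2 Discrete-Time Hawkes Network with Unobserved Background

### 2.1 Set-up and background

Each patient has $d$ binary series and an unobserved vector $\nu\in\mathbb R^d$. Given $\nu$ and the history $\mathcal H_{t-1}$, the nodes at time $t$ are independent, and

$$
\mathbb P\big(y_t^{(i)}=1\mid \mathcal H_{t-1},\nu\big)=g\Big(\nu_i+\sum_{j=1}^d\sum_{\ell=1}^\tau \alpha_{ij\ell}\,y^{(j)}_{t-\ell}\Big),\qquad t\in[T]. \tag{1}
$$

Here $\tau$ is the memory depth, and we drop the index $\ell$ when $\tau=1$. The vector $\nu$ absorbs all static variables. The following assumption holds throughout.

**Assumption 1.** The link $g:I\to(0,1)$ is known, continuous and strictly increasing on an open interval $I$.

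The coordinate $\nu_i$ ranges over the open interval $\Omega_i(A)$ on which every possible argument in (1) belongs to $I$, where $A=(\alpha_{ij\ell})$. The joint law $\mu$ of $\nu$ and the initial history $\mathcal H_0=(y_{1-\tau},\dots,y_0)$ is arbitrary. It has *full support* if, given any initial history of positive probability, $\nu$ charges every nonempty open subset of $\prod_i\Omega_i(A)$.

We observe $(\mathcal H_0,y_1,\dots,y_T)$ for $n$ independent patients. The graph of $A$ has an edge $j\to i$ when some $\alpha_{ij\ell}\ne0$. As in [1], *acyclic* allows self-loops. Weights may have either sign.

**Definition 1.** Under $(A,\mu)$, the weights are *identified at horizon $T$* if every $(A',\mu')$ that gives the same law to the observed trajectory has $A'=A$. The alternative has the same $g,d,\tau$ and may have cycles.

### 2.2 Algebraic links

**Definition 2.** The link is *algebraic* if $R(g(x),h(x))=0$ on $I$ for a nonzero real polynomial $R$, where $h(x)=x$ or $h(x)=e^{cx}$ with $c\ne0$ real.

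The polynomial may be reducible, so piecewise formulas are allowed. Besides the three links of [1], examples include:

- the Laplace distribution function;
- Student distribution functions with an even number of degrees of freedom;
- finite logistic mixtures whose scales have rational ratios.

By Puiseux expansion, an algebraic link on $\mathbb R$ approaches its limits like a power of $h$. This excludes the probit link and the complementary log-log link $1-\exp(-e^x)$. The Cauchy link has power tails and is transcendental over $x$, so it is excluded too.

Our analysis concerns the curves

$$
\Gamma_\alpha=\{(g(x),g(x+\alpha)):\ x\in I,\ x+\alpha\in I\}.
$$

Each is the graph of a continuous increasing function $\varphi_\alpha$. Curves with different $\alpha$ are disjoint.

### 2.3 A special case: one node

Let $d=\tau=1$ and $y_0=0$. Put $p=g(\nu)$, $q=g(\nu+\alpha)$ and $\kappa=e^\alpha$. The trajectory begins with $a$ zeros followed by $c+1$ ones with probability $p(1-p)^aq^c$. Hence $pQ(p,q)$ has an unbiased estimator whenever $\deg Q\le T-1$. If $Q$ vanishes on $\Gamma_\alpha$, this estimator has mean zero whatever the law of $\nu$.

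For the sigmoid link, $Q=q(1-p)-\kappa p(1-q)$ gives the classical restriction at $T=3$. For the Laplace link and $\alpha>0$, the curve has three pieces, and

$$
Q=(q-\kappa p)\,\big(4\kappa p(1-q)-1\big)\,\big(\kappa(1-q)-(1-p)\big)
$$

gives an exact restriction at $T=5$.

## 3 Structural Learning without the Background Intensities

### 3.1 Recovering the graph

**Proposition 1.** Let $\tau=1$ and $T\ge5$. For every link and every $\mu$, the sign of $\alpha_{ij}$ is the sign of

$$
\mathbb P\big(y_{1:5}=(e_j,e_i,0,0,0)\big)-\mathbb P\big(y_{1:5}=(e_j,0,0,e_i,0)\big). \tag{2}
$$

*Proof.* Given $(\nu,\mathcal H_0)$, let $P$ be the transition matrix. The ratio of the two conditional probabilities is

$$
\frac{P(e_j,e_i)/P(e_j,0)}{P(0,e_i)/P(0,0)}.
$$

This is the odds of $g(\nu_i+\alpha_{ij})$ divided by the odds of $g(\nu_i)$. The conditional difference therefore has the sign of $\alpha_{ij}$ for every patient. ∎

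### 3.2 Reduction to a plane moment problem

The next result isolates one weight at a time. It is proved in Appendix A.1.

**Proposition 2.** Fix $D\ge1$.

(i) There is a horizon $T(D,d,\tau)$ with the following property. For every $(i,j,\ell)$ and every polynomial $F$ of degree at most $D$, some statistic $\psi_F$ of the trajectory satisfies

$$
\mathbb E[\psi_F\mid\nu,\mathcal H_0]=M\cdot F\big(g(\nu_i),g(\nu_i+\alpha_{ij\ell})\big).
$$

The factor $M$ is a positive bounded function of $(\nu,\mathcal H_0)$ that does not depend on $F$. The statistic does not depend on $g$, $A$ or $\mu$.

(ii) If $\tau=1$ and the graph is acyclic, the same holds for every nonzero weight with $T=2D+5$. The statistic then depends on $A$ only through its graph.

Let $m$ be the law of $(g(\nu_i),g(\nu_i+\alpha_{ij\ell}))$ weighted by $M$. It is a nonzero measure on $\Gamma_{\alpha_{ij\ell}}$, and

$$
\mathbb E\,\psi_F=\int F\,dm. \tag{3}
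$$

### 3.3 Estimation with linear programs

For one weight, let $\hat b$ collect the sample means of $\psi_F$ over the monomials $F$ of degree at most $D$. Write $b(m')$ for the corresponding moments of a measure $m'$. For each candidate $\alpha$, define the semi-infinite linear program

$$
\rho(\alpha)=\inf\big\{\|\hat b-b(m')\|_\infty:\ m'\text{ is a measure on }\Gamma_\alpha\big\}.
$$

The estimate $\hat\alpha$ is any value with $\rho(\hat\alpha)\le\inf_\alpha\rho(\alpha)+1/n$.

Suppose that $N$ statistics are used over all weights, each bounded by $B$ in absolute value. Put $r_n=B\sqrt{2\log(2N/\varepsilon)/n}$. By Hoeffding's inequality, the sets $\{\alpha:\rho(\alpha)\le r_n\}$ cover their weights simultaneously with probability at least $1-\varepsilon$. This holds for every link.

The statistics in Proposition 2(ii) require the graph. When it is unknown, we first set a weight to zero if the empirical version of (2) has absolute value at most $\sqrt{2\log(2d^2/\varepsilon)/n}$.

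## 4 Identifiability and Non-asymptotic Performance Guarantee

The proofs of the theorems and the corollary are deferred to Appendix A.

**Theorem 1 (Classification of links).** Let Assumption 1 hold.

(a) Suppose that $g$ is algebraic. For all $d$ and $\tau$, there is a finite horizon $T(g,d,\tau)$ at which the weights are identified under every $(A,\mu)$. If $\tau=1$ and $A$ is acyclic, a horizon $T(g)$ suffices for every $d$.

(b) Suppose that $I$ is unbounded and $g$ is not algebraic. There is a Lebesgue-null set $E\subset\mathbb R$ with the following property. Suppose that $\mu$ has full support, and that some node has its own previous value as its only input, with weight outside $E$. Then the weights are not identified at any finite horizon.

Every DAG has a root. So for $\tau=1$, part (b) applies to every DAG and almost every choice of weights on its edges and self-loops.

For the probit link, the failure reaches all weights at once.

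**Corollary 1.** Let $g$ be the probit link, and fix which entries of $A$ may be nonzero. For almost every such $A$, every $\mu$ with full support and every $T$, all sufficiently close $A'$ with the same zero pattern are compatible with the observed law.

The rate of estimation needs one more condition.

**Assumption 2.** The derivative $g'$ is positive, bounded and locally Lipschitz on $I$.

**Theorem 2 (Upper bound on the estimation error).** Let $g$ be algebraic and satisfy Assumptions 1 and 2. There is a degree $D(g)$ for which the estimator of Section 3.3, in either case of Proposition 2, has the following property. For every $(A,\mu)$ there is $C<\infty$ such that, for all $n$ and $\varepsilon\in(0,1/2)$, with probability at least $1-2\varepsilon$,

$$
\min\big\{\|\hat A-A\|_\infty,\,1\big\}\le C\sqrt{\frac{\log(1/\varepsilon)}{n}}.
$$

Here $\|\cdot\|_\infty$ is the largest absolute entry. Every point of the confidence sets obeys the same bound.

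**Remark 1 (The restrictions in Theorem 1(b) are needed).** For the complementary log-log link, $\Gamma_\alpha$ has equation $1-q=(1-p)^{e^\alpha}$. If $e^\alpha=a/b$ is rational, then (3) applied to $((1-q)^b-(1-p)^a)^2$ identifies $\alpha$. So the exceptional set can be dense.

On the bounded interval $(0,\pi/2)$, the link $\sin^2x$ is not algebraic in our sense. Its curves $\Gamma_\alpha$ lie on conics, however, and the proof of part (a) applies to it.

**Remark 2 (The size of the failure).** Let $g$ be analytic on $\mathbb R$ with $g'>0$, let $\tau=1$, and let $A$ be acyclic. Suppose that the weights and background intensities of both the true and the alternative model lie in $[-K,K]$. Then equal observed laws imply $\|A-A'\|_\infty\le Ce^{-cT}$, with $C,c>0$ depending only on $g$ and $K$.

Indeed, the graphs agree by Proposition 1. Bernstein's theorem approximates $\varphi_\alpha$ on $g([-K,K])$ by a polynomial of degree $D$ with exponentially small error. By (3), $q-\varphi_\alpha(p)$ then has exponentially small mean under the normalized alternative measure. There it has constant sign and size at least a constant times $|\alpha-\alpha'|$. This is consistent with the small identified sets computed in [12].

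## 5 Conclusion

On an unbounded domain, short trajectories separate excitation from arbitrary heterogeneity in every network exactly when the link is algebraic. The sigmoid is one member of this large class. For memory depth one, the DAG structure proposed in [1] makes the required horizon independent of the size of the network.

Our proof does not give the smallest horizon, and the constant in Theorem 2 is not uniform in $(A,\mu)$. We do not treat the continuous-valued series of [1]. Further links may also be usable when every node has several inputs.

## Appendix A: Additional Technical Details

We use Bézout's theorem, semialgebraic cell decomposition and the following published facts.

- **(F1)** [21] Suppose that a semialgebraic subset of $\mathbb R\times\mathbb R^k$ has finite fibres over all but finitely many points. Then any continuous function on an interval whose graph it contains is semialgebraic. A real semialgebraic function of one variable is analytic off a finite set, and its graph lies on an algebraic curve. Compositions and inverses of semialgebraic functions are semialgebraic.
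- **(F2)** (Thom's lemma [21].) Two distinct real roots of a nonzero univariate polynomial cannot give the same signs to all its derivatives.
- **(F3)** (Bröcker–Scheiderer [21, §6.5].) Over any real closed field, let $V$ be an algebraic set of dimension one. Every set $V\cap\{f_1>0,\dots,f_k>0\}$, with polynomial $f_l$, equals $V\cap\{F>0\}$ for one polynomial $F$.
- **(F4)** (Weierstrass; see [22].) Let $f$ be nonconstant and analytic near $0$, with $f(s),f(t),f(s+t)$ algebraically dependent. Then $f$ is algebraic over $\mathbb C(h)$, where $h(t)$ is $t$, or $e^{ct}$ with $c\in\mathbb C\setminus\{0\}$, or a Weierstrass function $\wp(t)$.
- **(F5)** (Ostrowski [23].) Let $\mathbb K\supset\mathbb C$ be a differential field of meromorphic functions. If primitives of elements of $\mathbb K$ are algebraically dependent over $\mathbb K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

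For plane curves, the degree of $F$ in (F3) is bounded in terms of $k$ and the degrees of the data. Indeed, the existence of an $F$ of degree at most $L$ is a first-order property of the coefficients. If no $L$ sufficed, the compactness theorem would give a counterexample to (F3) over some real closed field.

### A.1 Proof of Proposition 2

**(i)** Given $\nu$, the last $\tau$ observations form an irreducible Markov chain with transition matrix $P$. Its set of possible transitions does not depend on the parameters. Let $o$ be the all-zero state.

Let $\mathcal L$ be the linear span of the probabilities of paths from $o$ to $o$, including the empty path, viewed as functions of $P$. Concatenation multiplies probabilities, so $\mathcal L$ is an algebra. Let $\mathcal F$ be the set of ratios of everywhere positive elements of $\mathcal L$. It is closed under sums, products and quotients.

For each state $s$, fix a path from $o$ to $s$ and a path from $s$ to $o$, both empty if $s=o$. Let $u_s$ and $v_s$ be their probabilities. The matrix

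$$
W=\operatorname{diag}(u)\,(\mathrm{Id}-P)\operatorname{diag}(v)
$$

has entries in $\mathcal L$. By irreducibility, the adjugate of $\mathrm{Id}-P$ is $c\,\mathbf 1\pi^{\mathsf T}$, where $c>0$ and $\pi$ is the stationary law. Hence

$$
\operatorname{adj}(W)_{so}=\operatorname{adj}(W)_{oo}/v_s>0,
$$

and $v_s\in\mathcal F$. It follows that $u_s=(u_sv_s)/v_s\in\mathcal F$. For each possible transition,

$$
P(s,s')=\frac{u_sP(s,s')v_{s'}}{u_sv_{s'}}\in\mathcal F .
$$

The numbers $p=g(\nu_i)$ and $q=g(\nu_i+\alpha_{ij\ell})$ are sums of transition probabilities. So $p=L_1/L_0$ and $q=L_2/L_0$ with positive $L_0,L_1,L_2\in\mathcal L$. Thus $L_0^DF(p,q)$ is a linear combination of probabilities of closed paths, whose lengths are bounded in terms of $D,d,\tau$.

Prefix each closed path by the chosen path from the initial state $s$ to $o$, and take the same linear combination of indicators. This gives $\psi_F$, with $M=v_sL_0^D$.

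**(ii)** By acyclicity, the proper ancestors of $i$ receive no input from $i$. Given $\nu$, $\mathcal H_0$ and their whole trajectory, node $i$ is therefore a two-state chain with transition probabilities (1).

Put $L=D+2$. Consider a block of $L$ steps with constant parent inputs. Let $p$ and $q$ be the probabilities of moving to $1$ from $0$ and from $1$. For $a+c\le D$, define the following event, leaving any remaining steps free:

- from state $0$: stay $a$ times, switch, stay $c$ times, switch;
- from state $1$: stay $c$ times, switch, stay $a$ times, switch.

Its probability is $p(1-q)(1-p)^aq^c$ from either starting state.

Require the parents of $i$, other than $i$ itself, to be zero at times $1,\dots,L$. In this block $p=g(\nu_i)$ and $q=g(\nu_i+\alpha_{ii})$. Linear combinations of the events prove the claim for $\alpha_{ii}$.

For a parent $j\ne i$, also require that $j$ is the only such parent equal to one at times $L+1,\dots,2L$. This second block has probabilities $p'=g(\nu_i+\alpha_{ij})$ and $q'=g(\nu_i+\alpha_{ij}+\alpha_{ii})$. Intersecting events with $c=0$ from the two blocks gives probability $M(1-p)^a(1-p')^{a'}$, where

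$$
M=\mathbb P(\text{required parent values}\mid\nu,\mathcal H_0)\;p(1-q)\,p'(1-q').
$$

Linear combinations give $MF(p,p')$ by time $2L+1=2D+5$. ∎

### A.2 Proof of Theorem 1(a)

**Lemma 1.** If $g$ is algebraic, there is $D_0$ such that every $\Gamma_\alpha$ lies on an algebraic curve of degree at most $D_0$.

*Proof.* Let $R$ have degree at most $k$ in each variable, and let $a(h)$ be its leading coefficient as a polynomial in $g$. Repeated use of $R(g,h)=0$ shows that, for $j\le L$,

$$
a(h)^Lg^j\in\operatorname{span}\{h^rg^l:\ r\le kL,\ l<k\}.
$$

The same holds for the translates $g_\alpha=g(\cdot+\alpha)$ and $h_\alpha=h(\cdot+\alpha)$. Moreover, $h_\alpha$ is an affine function of $h$. So the $(L+1)^2$ functions

$$
a(h)^La(h_\alpha)^Lg^jg_\alpha^{j'},\qquad 0\le j,j'\le L,
$$

lie in a space of dimension at most $k^2(2kL+1)$. For $L=2k^3$ they are linearly dependent. Their common factor has finitely many zeros and can be cancelled by continuity. Take $D_0=4k^3$. ∎

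Two different weights may give arcs of the same algebraic curve, so its equation alone need not separate them. The next lemma handles this.

**Lemma 2.** For every $D_0$ there is $D_1$ with the following property. Let $\Gamma,\Gamma'\subset[0,1]^2$ be disjoint graphs of continuous functions on open intervals, each lying on a curve of degree at most $D_0$. Then nonzero measures $m$ on $\Gamma$ and $m'$ on $\Gamma'$ differ in some moment of degree at most $D_1$.

*Proof.* Here "bounded" means bounded in terms of $D_0$. Suppose that the moments agree up to a sufficiently large bounded degree.

Choose a squarefree $Q$ of degree at most $2D_0$ vanishing on $\Gamma\cup\Gamma'$. By continuity, we may discard its factors that do not involve $q$. Let $X$ be the set of abscissae of the following points:

- common zeros of two distinct irreducible factors of $Q$;
- common zeros of an irreducible factor $P$ and some $\partial_q^kP$, with $1\le k\le\deg_qP$.

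By Bézout's theorem, $X$ has bounded size. It cuts $\Gamma$ into boundedly many open arcs. Each arc lies on a single $Z(P)$, and the derivatives $\partial_q^kP$ have constant nonzero signs along it.

By (F2), the arc is the subset of $Z(P)$ defined by these signs and two strict bounds on $p$. By (F3), it equals $Z(P)\cap\{F>0\}$ for some $F$ of bounded degree.

Fix a factor $P$ that carries arcs, let $F_1,\dots,F_r$ describe them, and put

$$
G=-\prod_{k=1}^r(-F_k)\cdot(Q/P)^2\prod_{x\in X}(p-x)^2 .
$$

At each point of these arcs exactly one $F_k$ is positive, and elsewhere on $Z(P)$ none is. Also $G=0$ on the other components and above $X$. Thus $G\ge0$ on $\Gamma$ and $G\le0$ on $\Gamma'$. Equality of moments forces $\int G\,dm=0$.

Since $P$ divides no factor of $G$, the polynomial $G$ has boundedly many zeros on $Z(P)$. Applying this to each $P$ shows that $m$ is concentrated on boundedly many points of $\Gamma$. The product of the squared distances to these points has integral zero under $m$ and is positive on $\Gamma'$. This is a contradiction. ∎

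Now let $(A,\mu)$ and $(A',\mu')$ give the same law at the horizon of Proposition 2(i), with $D=D_1$. By (3), the two measures attached to any weight have equal moments. Lemmas 1 and 2 force the two weights to agree.

If $\tau=1$ and $A$ is acyclic, take $T=2D_1+5$. Proposition 1 shows that $A'$ has the same graph as $A$. The statistics of Proposition 2(ii) are then valid for both models, and the same argument applies. ∎

### A.3 Proofs of Theorem 1(b) and Corollary 1

**Lemma 3.** Let $\mathcal N$ be a set of nodes. For $i\in\mathcal N$, let $S_i\subset[d]\times[\tau]$ contain all inputs of $i$. Suppose that, for each such $i$, the functions

$$
x\mapsto g\Big(x+\sum_{(j,\ell)\in S}\alpha_{ij\ell}\Big),\qquad S\subset S_i,
$$

are algebraically independent on $\Omega_i(A)$. Let $\mu$ have full support, and fix $T$. Then every $A'$ sufficiently close to $A$ that differs from it only in these entries is compatible with the observed law.

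*Proof.* There are finitely many initial histories, so it suffices to fix one. Let $\Pi(A,\nu)$ be the vector of path probabilities. It is a polynomial in the tables of conditional probabilities of the nodes.

Suppose that a linear functional vanishes on $\Pi(A,\nu)$ for all $\nu$. Vary $\nu_i$ alone, for some $i\in\mathcal N$. By algebraic independence, the functional still vanishes when node $i$ has an arbitrary table on the inputs $S_i$. Repeat this for each node of $\mathcal N$. The functional then vanishes on every $\Pi(A',\nu')$. These are probability vectors, so they lie in the affine hull $\mathcal V$ of the vectors $\Pi(A,\nu)$.

The observed vector $\bar\Pi$ is an average of the $\Pi(A,\nu)$. It lies in the interior, relative to $\mathcal V$, of their convex hull. Otherwise an affine functional would be non-negative on them, positive on one of them and zero at $\bar\Pi$. This contradicts continuity and full support.

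Hence $\bar\Pi$ is interior in $\mathcal V$ to the convex hull of finitely many vectors $\Pi(A,\nu^1),\dots,\Pi(A,\nu^r)$. For $A'$ near $A$, the points $\nu^k$ remain admissible, and the vectors $\Pi(A',\nu^k)$ are small perturbations within $\mathcal V$. Their convex hull still contains $\bar\Pi$, which supplies $\mu'$. ∎

Let $E$ be the set of $\alpha$ for which $\Gamma_\alpha$ lies on an algebraic curve. For $\alpha\notin E$, the functions $g(x)$ and $g(x+\alpha)$ are algebraically independent, so Lemma 3 applies to the node in Theorem 1(b). The next lemma completes the proof of that theorem.

**Lemma 4.** If $I$ is unbounded and $E$ is not Lebesgue-null, then $g$ is algebraic.

*Proof.* Translate $g$, and replace it by $1-g(-x)$ if necessary, so that $I\supset[0,\infty)$.

*Step 1: $E=\mathbb R$.* Let $E_D$ be the set of $\alpha$ that admit a curve of degree at most $D$. Normalizing coefficients and taking limits shows that $E_D$ is closed. So $E$ is measurable.

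By (F1), $\alpha\in E$ exactly when $\varphi_\alpha$ is semialgebraic. We have $\varphi_{-\alpha}=\varphi_\alpha^{-1}$. For $\alpha\ge\beta\ge0$, we also have $\varphi_{\alpha+\beta}=\varphi_\alpha\circ\varphi_\beta$ and $\varphi_{\alpha-\beta}=\varphi_\beta^{-1}\circ\varphi_\alpha$. Thus $E$ is a subgroup of positive measure, and Steinhaus's theorem gives $E=\mathbb R$.

*Step 2: an addition law.* On $J\times J$, where $J=g((0,\infty))$, define the continuous function

$$
H(u,v)=g\big(g^{-1}(u)+g^{-1}(v)\big).
$$

It is semialgebraic in each variable separately.

By Baire's theorem, some $E_D$ contains an interval of positive numbers. So there are an open interval $J_1\subset J$ and finitely many monomials in $(u,H(u,v))$ that are linearly dependent, as functions of $u$, for every $v\in J_1$. Choose the interval and the monomials so that their number $r$ is minimal. Monomials are positive, so $r\ge2$.

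By minimality, the first $r-1$ monomials are independent at some $v_0\in J_1$. Their evaluation matrix at suitable points $u_1,\dots,u_{r-1}$ is then invertible for all $v$ near $v_0$. Cramer's rule writes the last monomial as a combination of the others. The coefficients are rational in the values $H(u_k,v)$, hence semialgebraic in $v$.

So the graph of $H$, for $v$ near $v_0$, lies in a semialgebraic subset of $\mathbb R^3$. For each $v$, its fibre over $(u,v)$ is finite except at finitely many $u$. By cell decomposition, over some open box this set is a finite union of disjoint graphs of analytic algebraic functions. By continuity, $H$ is one of them. Shrinking the box, we may assume $H_u\ne0$ on it. Thus

$$
g(x+y)=H(g(x),g(y)) \tag{4}
$$

on a box $X\times Y$, with $H$ analytic and algebraic.

*Step 3: $g$ is analytic off a finite set.* Being monotone, $g$ is differentiable at some $y_0\in Y$. By (4), it is differentiable throughout $X+y_0$, with

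$$
g'(x+y_0)=H_v(g(x),g(y_0))\,g'(y_0).
$$

Since $H_u\neq0$, the value $g(x)$ is an analytic function of $g(x+y_0)$. So $g$ solves an analytic autonomous differential equation on $X+y_0$ and is analytic there.

Fix $x_1\in X+y_0$. For any $x\in I$ and small $t$,

$$
g(x+t)=\varphi_{x-x_1}(g(x_1+t)).
$$

By (F1), $g$ is analytic on a punctured neighbourhood of $x$. The set $\Sigma$ of its non-analytic points is therefore countable.

Choose $\alpha>0$ outside $\Sigma-\Sigma$. For $z\in\Sigma$, the link is analytic at $z+\alpha$, so $\varphi_{-\alpha}$ cannot be analytic at $g(z+\alpha)$. By (F1), $\Sigma$ is finite.

*Step 4: classification.* Choose $(x_0,y_1)\in X\times Y$ with $x_0$, $y_1$ and $x_0+y_1$ outside $\Sigma$. Put $f(t)=g(x_0+t)$. Since $E=\mathbb R$, for every $x\notin\Sigma$ the nonconstant germs $g(x+t)$ and $f(t)$ are algebraic over each other. So (4) shows that $f(s+t)$ is algebraic over $\mathbb R(f(s),f(t))$.

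Let $h$ be given by (F4). Any two translates of $h$ are algebraically dependent. Hence $g$ is algebraic over $\mathbb C(h)$ near each point outside $\Sigma$, and by continuation on each component of $I\setminus\Sigma$. Multiplying these finitely many relations gives $R(g,h)=0$ on $I$, away from poles of $h$, for a nonzero complex polynomial $R$.

Suppose that $h=\wp$. Let $g_+=\sup g$. Since $g<g_+$, we may assume that $u-g_+$ does not divide $R(u,z)$. The period torus is compact, so there are real $x_k\to\infty$ that tend to $0$ modulo the periods. Passing to the limit in $R(g(x_k+t),\wp(x_k+t))=0$ gives $R(g_+,\wp(t))=0$ for all real $t$ other than poles. Then $R(g_+,\cdot)\equiv0$, a contradiction.

Suppose that $h=e^{cx}$ with $c$ not real. By (F1), $p\mapsto\operatorname{Im}e^{cg^{-1}(p)}$ is semialgebraic. It has infinitely many isolated zeros, again a contradiction.

So $h$ is $x$ or a real exponential. The real or imaginary part of $R$ gives the relation in Definition 2. ∎

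*Proof of Corollary 1.* For almost every $A$, the subset sums of the free entries in each row are distinct. By Lemma 3, it suffices to show that distinct translates $\Phi(x+a_k)$ of the normal distribution function are algebraically independent.

Otherwise (F5) puts a nontrivial combination $f=\sum_kc_k\Phi(x+a_k)$ in the field generated over $\mathbb C$ by $x$ and the densities $\Phi'(x+a_k)$. As $x\to-\infty$, every nonzero element of this field has the form

$$
r(x)\,e^{s(x)}\big(1+O(e^{-\eta|x|})\big),
$$

with $r$ rational, $s$ a real polynomial and $\eta>0$. This follows by keeping the dominant exponential in its numerator and denominator.

Up to an exponentially small relative error, $f$ also equals its nonzero term with the largest shift. The ratio $\Phi/\Phi'$ would therefore have the asymptotic expansion of a rational function. But its expansion $\sum_{k\ge0}(-1)^k(2k-1)!!\,|x|^{-2k-1}$ diverges. ∎

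### A.4 Proof of the non-asymptotic performance guarantee

**Lemma 5.** Under the assumptions of Theorem 2, there is $D(g)$ with the following property. For every $\alpha$ and every nonzero measure $m$ on $\Gamma_\alpha$, there is $C$ such that

$$
\min\{|\alpha'-\alpha|,1\}\le C\,\|b(m')-b(m)\|_\infty
$$

for all $\alpha'$ and all measures $m'$ on $\Gamma_{\alpha'}$. Here $b$ lists the moments of degree at most $D(g)$.

*Proof.* Every polynomial below has degree bounded in terms of $g$. Take $D(g)$ larger than these bounds and than $D_1+4$. If the claim fails, there are measures $m_k$ on $\Gamma_{\alpha_k}$ with

$$
\Delta_k:=\|b(m_k)-b(m)\|_\infty=o\big(\min\{|\alpha_k-\alpha|,1\}\big). \tag{5}
$$

Let $(g_-,g_+)$ be the range of $g$, and put

$$
w=(p-g_-)(g_+-p)(q-g_-)(g_+-q).
$$

Along a subsequence, $m_k$ converges weakly to some $m_\infty$ on $[g_-,g_+]^2$, and $\alpha_k\to\alpha_\infty\in[-\infty,\infty]$. The measures $w\,m_\infty$ and $w\,m$ have the same moments up to degree $D_1$. In particular, $w\,m_\infty\ne0$.

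The function $g^{-1}(q)-g^{-1}(p)$ is continuous on the open square. So $\alpha_\infty$ is finite and $w\,m_\infty$ lives on $\Gamma_{\alpha_\infty}$. Lemma 2 gives $\alpha_\infty=\alpha$.

Extend $g$ to $\mathbb R$ by its limiting values, and extend $\varphi_\alpha$ to $(g_-,g_+)$ accordingly. On $\Gamma_{\alpha_k}$, put $\delta_k=q-\varphi_\alpha(p)$. This function does not change sign, and $|\delta_k|=O(|\alpha_k-\alpha|)$ uniformly. For each $\eta>0$ and large $k$, Assumption 2 also gives

$$
|\delta_k|\ge c_\eta|\alpha_k-\alpha|\quad\text{on }\{w\ge\eta\}, \tag{6}
$$

with $c_\eta>0$.

Take the polynomial of Lemma 1, multiply it by $(q-g_-)(q-g_+)$, and remove repeated factors and factors free of $q$. The result $Q$ vanishes on the graph of the extended $\varphi_\alpha$ and is coprime to $Q_q=\partial_qQ$.

*Case 1: $\int wQ_q^2\,dm>0$.* Since $\int QQ_q\,dm=0$, we have $\int QQ_q\,dm_k=O(\Delta_k)$. Taylor's formula gives $QQ_q=Q_q^2\delta_k+O(\delta_k^2)$ on $\Gamma_{\alpha_k}$. Therefore

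$$
\int Q_q^2|\delta_k|\,dm_k=O(\Delta_k)+O(|\alpha_k-\alpha|^2).
$$

The integrals $\int wQ_q^2\,dm_k$ have a positive limit, and the masses of $m_k$ are bounded. So for a small fixed $\eta$, the integrals $\int_{\{w\ge\eta\}}Q_q^2\,dm_k$ stay away from zero. By (6), the left side is at least a positive constant times $|\alpha_k-\alpha|$. This contradicts (5).

*Case 2: $\int wQ_q^2\,dm=0$.* By Bézout's theorem, $m$ is concentrated on boundedly many points of $\Gamma_\alpha$, with abscissae $p_1,\dots,p_r$. Put $V(p)=\prod_l(p-p_l)^2$. Let $\tilde\varphi$ be the Hermite polynomial that matches the value and first derivative of $\varphi_\alpha$ at these points.

The function $\varphi_\alpha$ is bounded and has a Lipschitz derivative near each $p_l$. So $|\varphi_\alpha-\tilde\varphi|\le C'V$. Both $V$ and $q-\tilde\varphi(p)$ have integral zero under $m$. Hence

$$
\int|\delta_k|\,dm_k\le\Big|\int(q-\tilde\varphi(p))\,dm_k\Big|+C'\int V\,dm_k=O(\Delta_k).
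$$

Since $\int w\,dm_k$ has a positive limit, (6) again contradicts (5). ∎

*Proof of Theorem 2.* With probability at least $1-\varepsilon$, we have $\|\hat b-b(m)\|_\infty\le r_n$ for every weight. On this event, $\rho(\alpha)\le r_n$. The estimate and every point $\alpha'$ of the confidence set then satisfy $\rho(\alpha')\le r_n+1/n$. So some $m'$ on $\Gamma_{\alpha'}$ has

$$
\|b(m')-b(m)\|_\infty\le2r_n+2/n.
$$

Apply Lemma 5 and take the largest constant over the finitely many weights.

When the graph is estimated first, Hoeffding's inequality puts all empirical versions of (2) within the threshold of their means, with probability at least $1-\varepsilon$. If every nonzero value of (2) exceeds twice the threshold in absolute value, the estimated graph is correct and the argument above applies. Otherwise $n\le C''\log(1/\varepsilon)$ for a constant depending on $(A,\mu)$, and the stated bound holds after enlarging $C$. ∎
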